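# ADMM for the latent overlapping group lasso can be sublinear for exponentially long on Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning with a sparsity hierarchy given by a directed acyclic graph (DAG) often requires the proximal operator of the Latent Overlapping Group (LOG) lasso. Zhang, Liu and Davanloo Tajbakhsh evaluate this operator by the Alternating Direction Method of Multipliers (ADMM), derive a linear rate, and observe that rate on standard Gaussian inputs. We show that the graph alone can postpone the linear rate for exponentially long. Fix square-root group weights and a regularization parameter in $(0,1)$. For arbitrarily large $N$ and $360\le D\le N^{1/60}$, we construct a DAG with $N$ nodes and depth at most $D$ with the following property. With high probability over a standard Gaussian input, the ADMM with fixed parameters $0<\alpha\le\rho$ has objective error at least $1/(N^6k)$ at every iteration $k\le N^{D/60-5}$. Upper bounds valid on all DAGs show that the power of $k$ and the duration $N^{\Theta(D)}$ are optimal. The lower bound follows from a sharp trade-off for all methods whose latent output is Lipschitz in the input.

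## 1 Introduction

The LOG penalty of Jacob, Obozinski and Vert [10] is a convex regularizer that favors supports closed under taking ancestors in a given DAG. Proximal methods call its proximal operator at every step, and on a general DAG each call is itself solved iteratively. The graph is known in advance while the input changes from call to call, so one would like to predict the cost of a call from the graph. This paper determines how large that cost can be for the ADMM of [19] when the input is random.

### 1.1 Proximal operator of the LOG penalty

Consider a DAG with $N$ nodes and one variable per node. Its *depth* is the number of edges on a longest directed path. Write $i\preceq g$ if $i$ is an ancestor of $g$, where every node counts as its own ancestor and descendant. The group of node $g$ is its set of ancestors, and $w_g$ is the square root of the size of that set.

Let $x=(x_g)_g$ collect one latent vector per group, and let $Mx=\sum_gx_g\in\mathbb R^N$. The proximal operator at $b$ is $\beta^*=Mx^*$, where $x^*$ minimizes
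$$
f(x)=h(x)+\tfrac12\|Mx-b\|^2,\qquad h(x)=\lambda\sum_gw_g\|x_g\|. \tag{1}
$$
We write $\operatorname{gap}(x)=f(x)-f(x^*)$.

### 1.2 The effect of the graph on the rate

Theorem 3.1 of [19] gives a linear rate for the ADMM on (1) when the dual stepsize is small enough. Remark 4 there expresses the rate through $\|M\|\le\sqrt N$ and concludes that long DAGs are slower than wide ones. The admissible stepsize, however, depends on an unquantified error bound constant. The supporting simulations use $b\sim\mathcal N(0,I)$, $\lambda=0.1$ and the weights above.

One might expect a poor error bound constant to require a specially chosen input. In that case the theorem could be improved to a bound of $\operatorname{poly}(N)\log(1/\epsilon)$ iterations for most inputs, on every DAG. We show that this is false in the simulation model of [19] itself.

### 1.3 Contributions

Let $b\sim\mathcal N(0,I)$, fix $\lambda\in(0,1)$, and let $360\le D\le N^{1/60}$. The bounds below hold with high probability.

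1. For arbitrarily large $N$ we construct a DAG of depth at most $D$ on which every $L$-Lipschitz map $b\mapsto x$ has gap at least $1/(N^5L^2)$, provided $1\le L^2\le N^{D/60-4}$. The power of $L$ is optimal (Theorem 4.1 and Remark 1).

2. On this DAG, the ADMM with fixed parameters $0<\alpha\le\rho$ has gap at least $1/(N^6k)$ for all $k\le N^{D/60-5}$, with or without the sharing scheme. Its output $Mx^k$ is also slow to converge. Tuning the parameters to the graph and to $k$ leaves a gap of at least $1/(N^6k^2)$ while $k^2\le N^{D/60-5}$ (Theorem 4.2).

3. On every DAG of depth $D$, the gaps of the ADMM with fixed parameters have a polynomially bounded sum, and they decay linearly with time constant $N^{O(D)}$ (Theorem 4.3). So the longest possible sublinear phase lasts $N^{\Theta(D)}$ iterations.

The graphs are very large and depend on $\lambda$. We have not optimized the numerical exponents.

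### 1.4 Related work

Obozinski, Jacob and Vert [13] and Villa et al. [16] describe the LOG penalty and its proximal operator using one multiplier per group. Lemma 3.1 restates their description. Yan and Bien [17] evaluate the operator exactly on paths. Linear rates for group norms rest on the error bounds of Tseng [15] and Zhou and So [20], and the analysis in [19] follows Hong and Luo [9]. The constants in these results depend on the instance.

Lower bounds for the ADMM, such as those of Davis and Yin [5] and Chen et al. [3], choose the problem data adversarially. So does the exponentially long lasso path of Mairal and Yu [12], and Li and Singer [11] showed that perturbing the design matrix makes such paths short. In our setting the design is a 0/1 matrix, the weights are prescribed, and the whole input is random. Only the graph can be chosen.

Our construction borrows repeated folding by linear inequalities from Ben-Tal and Nemirovski [2]. The weights $4^{-j}$ on iterated tent maps come from Yarotsky [18], and the counting of oscillations follows Telgarsky [14]. Noise amplification of order $\sqrt k$ is classical in iterative regularization [6]. Stability has been used as an obstacle to algorithms in other settings by Chen, Jin and Yu [4] and in the work surveyed by Gamarnik [8]. The new step here is to realize the folds with ancestor groups and identically distributed inputs.

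**Notation.** Unmarked norms are Euclidean, and $\|v\|_A^2=v^\top Av$. For $u\in\mathbb R^N$, $u_g$ is the restriction of $u$ to the group of $g$. For a set $U$ of nodes, $u[U]$ is the sum of the entries of $u$ over $U$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $\lambda$, and also on $\rho,\alpha$ where these are declared fixed. Results of [19] are numbered as in its arXiv version.

Section 2 proves that the algorithms are stable. Section 3 builds the graph, and Section 4 derives the bounds on convergence. The proofs are in the appendices.

## 2 Evaluating the proximal operator by stable methods

The matrix $MM^\top$ is diagonal with entries in $[1,N]$. Let $P$ be either $MM^\top$ or $NI$, and let $0<\alpha\le\rho$. By *the ADMM* we mean the following iteration, started at zero:
$$
\begin{aligned}
x^{k+1}&=\operatorname{prox}_{h/\rho}\!\big(x^k-M^\top(P^{-1}(Mx^k-z^k)+y^k/\rho)\big),\\
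z^{k+1}&=b+y^k+\rho P^{-1}(Mx^{k+1}-z^{k+1}),\\
y^{k+1}&=y^k+\alpha P^{-1}(Mx^{k+1}-z^{k+1}).
\end{aligned}\tag{2}
$$
The second line is a diagonal linear system for $z^{k+1}$.

With $P=MM^\top$ this is Algorithm 2 of [19], whose second block is $x-M^\top P^{-1}(Mx-z)$ and whose multiplier is $M^\top y$. With $P=NI$ it is the sharing scheme, Algorithm 3 of [19], whose averaged variables are $Mx/N$, $z/N$ and $y/\rho$. We use the threshold $\lambda w_g/\rho$ given by the subproblems that define those algorithms.

**Definition 2.1.** A map $\mathcal A$ from inputs to latent vectors is *$L$-stable* if
$$\mathbb E\|\mathcal A(b)-\mathcal A(b')\|^2\le L^2\|b-b'\|^2\quad\text{for all }b,b'.$$
The map may use a random seed that is independent of the input and shared by the two evaluations.

The next lemma is the usual energy estimate for proximal ADMM (see [7]), applied to two different inputs. Put $H=I-M^\top P^{-1}M\succeq0$. The first line of (2) produces the subgradient
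$$\nu^{k+1}=\rho(x^k-x^{k+1})-M^\top\big(y^k+\rho P^{-1}(Mx^k-z^k)\big)\in\partial h(x^{k+1}).$$

**Lemma 2.1.** *Take two runs of (2) with arbitrary inputs and starting points, and mark their differences by a tilde. Set*
$$
V_k=\rho\|\tilde x^k\|_H^2+\rho\|\tilde z^k\|_{P^{-1}}^2+\alpha^{-1}\|\tilde y^k\|_P^2,\qquad
E_{k+1}=V_{k+1}+\rho\|M\tilde x^{k+1}-\tilde z^k\|_{P^{-1}}^2 .
$$
*Then $\rho\|\tilde x^{k+1}\|^2\le2E_{k+1}+2V_k$ and*
$$
E_{k+1}+2\langle\tilde\nu^{k+1},\tilde x^{k+1}\rangle+2\langle\tilde z^{k+1}-\tilde b,\tilde z^{k+1}\rangle\le V_k. \tag{3}
$$

**Lemma 2.2.** *The following methods, started at zero, are $L$-stable:*

- *$k$ iterations of the ADMM, with $L^2=\min\{2k/\rho,\,32k^2\}$;*
- *$k$ proximal gradient steps of fixed size at most $\|M\|^{-2}$, with $L^2=k$;*
- *$kN$ exact block minimizations over independent, uniformly chosen groups, with $L^2=1+k/2$.*

*Proofs.* See Appendix A.

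## 3 A DAG on which typical inputs are hard

The graph has two parts. A *skeleton* forces the latent solution to iterate a tent map, which makes it very sensitive to one input coordinate. Large *antennas* attached to the skeleton average the Gaussian input into the costs that the skeleton needs.

### 3.1 One multiplier per group

Let $Z_{ig}=1$ if $i\preceq g$, and $Z_{ig}=0$ otherwise. For $\mu\in\mathbb R^N_+$ define
$$
T=\mathbf 1+Z\mu,\qquad J(\mu)=\sum_i\big(\lambda^2T_i+b_i^2/T_i\big).
$$
Thus $T_i-1$ is the sum of $\mu$ over the descendants of $i$. For a latent vector $x$, put $\hat\mu_g(x)=\|x_g\|/(\lambda w_g)$.

**Lemma 3.1.** *Let $\mu^*$ minimize $J$, and let $u$ have entries $b_i/T_i(\mu^*)$. Then $x_g^*=\mu_g^*u_g$ minimizes $f$, and $\beta^*=b-u$. The functions $\psi_g(x_g)=\lambda w_g\|x_g\|-\langle u_g,x_g\rangle$ are nonnegative. With $\psi=\sum_g\psi_g$,*
$$
\operatorname{gap}(x)=\psi(x)+\tfrac12\|Mx-\beta^*\|^2\ \ge\ \tfrac12\big(J(\hat\mu(x))-J(\mu^*)\big). \tag{4}
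$$

*Proof.* See Appendix B.

### 3.2 The skeleton

Let $W$ be a large power of $4$, let $N=W^{60}$, and let $360\le D\le W$. Let $\ell$ be the even number in $\{D-6,D-5\}$, and set
$$
m=(\ell-25)\log_4W,\quad s=2-\tfrac1m,\quad G_j=4^jW^{25},\quad \kappa=W^{-7},\quad Q=W^{30},\quad R=W^{25}.
$$
Then $4\le m\le W^2$. For $1\le j\le m$, the number $G_j\le W^\ell$ is a power of $4$, so it is a product of $\ell$ integers in $[1,W]$.

Suppose a set $U$ contains all descendants of its nodes. To *cap $U$ with width $p$* means to add $p$ new nodes, each with an edge to every node of $U$. The result is the union of $U$ and the new nodes. The skeleton $S$ is built as follows, for $j=1,\dots,m$.

1. $U_0$ is a single node $o_0$, called the *driver*.
2. $U_j$ is obtained from a new node $o_j$ by $\ell$ successive caps of widths $p_1+1,\dots,p_\ell+1$, where $p_1\cdots p_\ell=G_j$ and $1\le p_r\le W$.
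3. $A_j$ is $U_j$ capped with width $m+1$.
4. $B_j^+$ is $U_{j-1}$ capped with width $2m$, and $B_j^-$ is $B_j^+$ capped with width $2$.
5. For each sign, a *test node* $\tau_j^\pm$ caps the disjoint union $A_j\cup B_j^\pm$.

Let $K_j$ be the set of $3m+5$ nodes added in steps 3–5. We have $|S|=O(W^3\log W)\le W^4$, and $S$ has depth $\ell+3$.

Put $\mu_v^\circ=m$ at test nodes and $\mu_v^\circ=4m$ at the other nodes of $S$. On $S$ we use the coordinates
$$
\mu=\kappa(\mu^\circ+\omega),\qquad e=Z\omega,\qquad T=T^\circ+\kappa e,
$$
where $1+\kappa m\le T_v^\circ\le1+O(1/W)$. The map $\omega\mapsto e$ is invertible. If $U'$ is $U$ capped with width $p+1$, then
$$
\omega_v=e_v-\omega[U]\quad(v\in U'\setminus U),\qquad \omega[U']=e[U'\setminus U]-p\,\omega[U]. \tag{5}
$$

Define $t_j=\omega[U_j]$, so that $t_0=e_{o_0}$. For $j\ge1$, (5) expresses $t_j$ as a linear form in $(e_v)_{v\in U_j}$. Its coefficient at $o_j$ is $G_j$ because $\ell$ is even, and no coefficient is larger in absolute value. Define $d\in[-1,1]^S$ by
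$$\langle d,e\rangle=\sum_{j=1}^mt_j/G_j.$$

Applying (5) to steps 3–5 gives
$$
\sigma_j^\pm:=\frac{\mu_{\tau_j^\pm}}{\kappa m}=1+t_j\pm s\,t_{j-1}+\zeta_j^\pm. \tag{6}
$$
Here $\zeta_j^\pm$ is a sum of at most $3m+4$ terms $\pm e_v/m$, with distinct $v\in K_j$. In particular $|\zeta_j^\pm|\le4\max_{v\in K_j}|e_v|$. Rearranging (6), we obtain for every $e$
$$
t_j=-1+\max_\pm\big(\mp s\,t_{j-1}-\zeta_j^\pm\big)+\min_\pm\sigma_j^\pm. \tag{7}
$$
When the last term vanishes, this is a perturbation of the tent map $t\mapsto s|t|-1$.

### 3.3 The antennas

Give each $v\in S$ its own $Q$ *inner* nodes, each with an edge to $v$. Give it also $Q_v$ *outer* nodes, each with an edge to every inner node of $v$, where
$$
Q_v=\left\lceil Q\,\frac{(T_v^\circ)^{-2}-\lambda^2+\kappa d_v}{\mathbb E\big(\lambda^2-\xi^2/(T_v^\circ)^2\big)_+}\right\rceil,\qquad \xi\sim\mathcal N(0,1).
$$
Since $0<\lambda<1$, we have $cQ\le Q_v\le CQ$. Skeleton nodes gain no descendants, so (5)–(7) remain valid.

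The graph $\mathcal D_{N,D}$ consists of $R$ disjoint copies of this construction, which have $O(W^{59})$ nodes in total, and enough isolated nodes to reach $N$. Its depth is $\ell+5\le D$.

Call $b$ *regular* if all $|b_i|\le W$ and, in every antenna, each of the sums
$$
\sum_{\rm inner}b_i^2,\qquad\sum_{\rm outer}(\lambda^2-b_i^2)_+,\qquad\sum_{\rm outer}\big(\lambda^2-b_i^2/(T_v^\circ)^2\big)_+
$$
is within $W\sqrt Q$ of its Gaussian mean. By Gaussian tail bounds and the inequalities of Bernstein and Hoeffding, a standard Gaussian $b$ is regular with probability at least $1-e^{-cW^2}$.

The next four lemmas concern one copy and a regular $b$.

**Lemma 3.2.** *Minimizing the copy's part of $J$ over its antenna multipliers leaves $\kappa^2Q\,\varphi(e)$, where $\varphi(e)=\sum_{v\in S}\varphi_v(e_v)$. Each $\varphi_v$ is convex and differentiable where $T_v\ge1$, and it has these properties:*

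- *$\varphi_v'(0)=d_v+O(W^{-7})$;*
- *the difference quotients of $\varphi_v'$ on $[-1,1]$ lie in $[1/8,C]$;*
- *the input on the skeleton enters $\varphi_v'$ only through the term $-W^{-23}b_v^2/T_v^2$.*

**Lemma 3.3.** *The optimal $e$ is unique, and it satisfies $\|e\|=O(W^{-5})$ and $|t_j|\le2$ for all $j$. There are $\pi_j^\pm\ge0$ with $\pi_j^\pm\sigma_j^\pm=0$ such that, writing $\pi_j=\pi_j^++\pi_j^-$,*
$$
\nabla\varphi(e)=\sum_{j,\pm}\pi_j^\pm\nabla\sigma_j^\pm,\qquad \frac1{4m}\le G_j\pi_j\le2. \tag{8}
$$
*In particular, the last term of (7) vanishes at the optimum.*

From now on $t_j$ denotes the value at the optimum. A latent vector $x$ gives the estimate $\hat t_j(x)=\sum_{v\in U_j}(\hat\mu_v(x)/\kappa-4m)$. A small gap makes this estimate accurate, whereas a rounded input is not enough to predict $t_j$.

**Lemma 3.4.** *If $1\le j\le m$ and $\operatorname{gap}(x)\le4^{-j}/(2N)$, then $|\hat t_j(x)-t_j|=O(W^{-30})$.*

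**Lemma 3.5.** *There is a constant $c_0>0$ for which the following holds with $a=c_0W^{-23}$. Let $j\le m$ and $\delta=W^{24}2^{-j}\le1$. Vary $\theta=b_{o_0}$ over $[1,2]$, keeping the other coordinates fixed. If $\chi$ is constant on each cell of the grid $\delta\mathbb Z$, then $|t_j(\theta)-\chi(\theta)|>a/8$ on a set of Lebesgue measure at least $ca$.*

*Proofs.* See Appendix C.

## 4 Convergence analysis

Throughout this section $b\sim\mathcal N(0,I_N)$.

### 4.1 Lower bounds

**Theorem 4.1.** *Fix $\lambda\in(0,1)$. Let $N$ be a sufficiently large power of $4^{60}$, and let $360\le D\le N^{1/60}$. On $\mathcal D_{N,D}$, every $L$-stable map $\mathcal A$ with $1\le L^2\le N^{D/60-4}$ satisfies*
$$
\operatorname{gap}(\mathcal A(b))\ge\frac1{N^5L^2}
$$
*with probability at least $1-1/N$. If $\mathcal A$ is deterministic, the probability is at least $1-\exp(-cN^{1/30})$.*

*Proof.* See Appendix D.

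**Remark 1.** The power of $L$ is optimal. On any DAG, let $\mathcal A(b)$ minimize $f(x)+\|x\|^2/(8L^2)$. Monotonicity of $\partial h$ gives, for two inputs,
$$\|\tilde x\|^2/(4L^2)\le\langle\tilde b-M\tilde x,M\tilde x\rangle\le\|\tilde b\|^2/4.$$
So $\mathcal A$ is $L$-stable. Its gap is at most $\|x^*\|^2/(8L^2)\le\|b\|^4/(32\lambda^2L^2)$.

**Theorem 4.2.** *Fix $0<\alpha\le\rho$, and run the ADMM in the setting of Theorem 4.1 with $N$ sufficiently large. Put $K=\lfloor N^{D/60-5}\rfloor$. With probability at least $1-1/N$, both of the following hold.*

*(a) $\operatorname{gap}(x^k)\ge1/(N^6k)$ for all $1\le k\le K$.*

*(b) $\max_{k-2N^2\le i\le k}\|Mx^i-\beta^*\|\ge1/(N^{10}k)$ for all $2N^2<k\le K$.*

*Suppose instead that for each $k$ the run of length $k$ uses its own parameters $0<\alpha\le\rho$, which may depend on the graph but not on $b$. Then, with probability at least $1-1/N$:*

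*(c) $\operatorname{gap}(x^k)\ge1/(N^6k^2)$ for all $1\le k\le\sqrt K$.*

For $D=N^{1/60}$, the horizon $K$ exceeds $\exp(N^{1/60})$.

The bound also limits the contraction factor in [19, Theorem 3.1]. Let $\Delta^k=\Delta_p^k+\Delta_d^k$ be the sum of the primal and dual gaps used there. Their definitions are recalled in Appendix E.

**Corollary 4.1.** *In the same setting, take $P=MM^\top$ and fix $\rho$. Let $\alpha\in(0,\rho]$ depend on the graph but not on $b$. With probability at least $1-1/N$, every $\gamma>0$ such that $\Delta^k\le(1+\gamma)^{-k}\Delta^0$ for all $k$ satisfies $\gamma\le N^{6-D/60}$.*

*Proofs.* See Appendix E.

**Remark 2.** For small enough $\alpha$, Remark 4 of [19] gives $\gamma=\alpha\rho/\max\{\|M\|^2,2\rho\}^2$. On $\mathcal D_{N,D}$ this can hold for typical inputs only if $\alpha=O(N^{8-D/60})$.

**Remark 3.** By Lemma 2.2 and Theorem 4.1, the bound in (a) also holds for proximal gradient with a fixed step at most $\|M\|^{-2}$, and for $k$ epochs of randomized block descent. In both cases it holds with probability at least $1-1/N$ for each given $k\le K$.

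### 4.2 Matching upper bounds

**Theorem 4.3.** *Fix $\lambda>0$ and $0<\alpha\le\rho$, and let $N$ be sufficiently large. On every DAG with $N$ nodes and depth at most $D$, with probability at least $1-1/N$, the ADMM satisfies*
$$
\sum_{k\ge2}\operatorname{gap}(x^k)\le N^4\qquad\text{and}\qquad\operatorname{gap}(x^k)\le N^4\exp\!\big(-k/N^{2D+11}\big)\quad(k\ge2).
$$

*Proof.* See Appendix F.

**Remark 4.** The best of the first $k$ iterates therefore has gap at most $N^4/(k-1)$, which matches Theorem 4.2(a) up to a fixed power of $N$. The second bound shows that the horizon $K$ is optimal up to a constant factor in its exponent.

## 5 Concluding remarks

For Gaussian inputs and the worst DAG of depth $D$, in the range of $D$ considered, the ADMM converges like $1/k$ for $N^{\Theta(D)}$ iterations. Long hierarchies can indeed be harder than wide ones, as suggested in [19], and the cost can be exponential in the depth. No estimate polynomial in $N$ and $\|M\|$ captures it. The cause is the sensitivity of the latent decomposition, which is present even though the proximal operator itself is nonexpansive.

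Our results do not cover cyclic block descent, backtracking or accelerated proximal gradient, for which we have no polynomial stability bound. Acceleration is known to be exponentially unstable on some convex problems [1]. For the output error $\|Mx^k-\beta^*\|$, our lower and upper bounds have orders $1/k$ and $1/\sqrt k$, and we have not determined the correct power.

## References

[1] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.

[3] K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.

[4] Y. Chen, C. Jin and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.

[5] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

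[6] H. W. Engl, M. Hanke and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[7] M. Fazel, T. K. Pong, D. Sun and P. Tseng. Hankel matrix rank minimization with applications to system identification and realization. *SIAM J. Matrix Anal. Appl.* 34, 2013.

[8] D. Gamarnik. The overlap gap property: a topological barrier to optimizing over random structures. *PNAS* 118, 2021.

[9] M. Hong and Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. *Math. Program.* 162, 2017.

[10] L. Jacob, G. Obozinski and J.-P. Vert. Group lasso with overlap and graph lasso. *ICML*, 2009.

[11] Y. Li and Y. Singer. The well-tempered lasso. *ICML*, 2018.

[12] J. Mairal and B. Yu. Complexity analysis of the lasso regularization path. *ICML*, 2012.

[13] G. Obozinski, L. Jacob and J.-P. Vert. Group lasso with overlaps: the latent group lasso approach. arXiv:1110.0413, 2011.

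[14] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[15] P. Tseng. Approximation accuracy, gradient methods, and error bound for structured convex optimization. *Math. Program.* 125, 2010.

[16] S. Villa, L. Rosasco, S. Mosci and A. Verri. Proximal methods for the latent group lasso penalty. *Comput. Optim. Appl.* 58, 2014.

[17] X. Yan and J. Bien. Hierarchical sparse modeling: a choice of two group lasso formulations. *Statist. Sci.* 32, 2017.

[18] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[19] D. Zhang, Y. Liu and S. Davanloo Tajbakhsh. A first-order optimization algorithm for statistical learning with hierarchical sparsity structure. *INFORMS J. Comput.*, doi:10.1287/ijoc.2021.1069; arXiv:2001.03322.

[20] Z. Zhou and A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. *Math. Program.* 165, 2017.

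## Appendix A. Proofs of Lemmas 2.1 and 2.2

All vectors in this appendix are differences between two runs, so we drop the tildes. A superscript $+$ marks the next iterate.

**Proof of Lemma 2.1.** The first claim follows from $\|x^+\|^2=\|x^+\|_H^2+\|Mx^+\|_{P^{-1}}^2$ on writing $Mx^+=(Mx^+-z)+z$.

For (3), put $r=Mx^+-z^+$ and $p=z^+-b=y+\rho P^{-1}r$. The definition of $\nu^+$ can be rewritten as
$$\nu^+=\rho H(x-x^+)-M^\top\big(p+\rho P^{-1}(z^+-z)\big).$$
Hence
$$
2\langle\nu^+,x^+\rangle+2\langle p,z^+\rangle=2\rho\langle H(x-x^+),x^+\rangle-2\langle p,r\rangle-2\rho\langle P^{-1}(z^+-z),z^++r\rangle .
$$
The three terms on the right satisfy
$$
\begin{aligned}
2\rho\langle H(x-x^+),x^+\rangle&\le\rho\|x\|_H^2-\rho\|x^+\|_H^2,\\
-2\langle p,r\rangle&=\alpha^{-1}\big(\|y\|_P^2-\|y^+\|_P^2\big)-(2\rho-\alpha)\|r\|_{P^{-1}}^2,\\
-2\rho\langle P^{-1}(z^+-z),z^++r\rangle&=\rho\big(\|z\|_{P^{-1}}^2-\|z^+\|_{P^{-1}}^2-\|Mx^+-z\|_{P^{-1}}^2+\|r\|_{P^{-1}}^2\big).
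\end{aligned}
$$
Their sum is at most $V_k-E_{k+1}-(\rho-\alpha)\|r\|_{P^{-1}}^2$. ∎

**Proof of Lemma 2.2.** *ADMM.* Here $V_0=0$, and $\langle\nu^+,x^+\rangle\ge0$ by monotonicity. Since $2\langle z^+-b,z^+\rangle\ge-\|b\|^2/2$, (3) gives $V_k\le E_k\le k\|b\|^2/2$. Therefore $\|x^k\|^2\le2k\|b\|^2/\rho$.

For the second bound, $P\succeq I$ and $\alpha\le\rho$ give
$$
\|p\|\le\|y\|+\rho\|z\|_{P^{-1}}+\rho\|z^+\|_{P^{-1}}+\rho\|Mx^+-z\|_{P^{-1}}\le\sqrt{2\rho}\,\big(\sqrt{V_k}+\sqrt{E_{k+1}}\big).
$$
Insert $\langle p,z^+\rangle\ge-\|p\|\|b\|$ in (3) to get $\sqrt{E_{k+1}}\le\sqrt{V_k}+\sqrt{8\rho}\,\|b\|$. Thus $E_k\le8\rho k^2\|b\|^2$ and $\|x^k\|^2\le32k^2\|b\|^2$.

*Proximal gradient.* For a step $\tau\le\|M\|^{-2}\le1$, nonexpansiveness gives
$$\|x^+\|^2\le\|x\|^2-2\tau\langle Mx,Mx-b\rangle+\tau\|Mx-b\|^2\le\|x\|^2+\|b\|^2.$$

*Block descent.* Now let $r=b-Mx$. An update of group $g$ preserves $x_g+r_g$, and $\langle x_g^+,r_g^+\rangle\ge0$ by monotonicity. So $\|x\|^2+\|r\|^2$ grows by at most $2\langle x_g,r_g\rangle$. The average of this over $g$ is $(2/N)\langle b-r,r\rangle\le\|b\|^2/(2N)$. The initial value of $\|x\|^2+\|r\|^2$ is $\|b\|^2$. ∎

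## Appendix B. Proof of Lemma 3.1

The function $J$ is coercive on $\mathbb R_+^N$, and $\partial J/\partial\mu_g=\lambda^2w_g^2-\|u_g\|^2$ at $\mu^*$. Hence $\|u_g\|\le\lambda w_g$, with equality when $\mu_g^*>0$. It follows that $\psi_g\ge0$, $\psi(x^*)=0$ and $\hat\mu(x^*)=\mu^*$. Also $Mx^*=b-u$. Expanding $\|Mx-b\|^2$ around $Mx^*$ gives the equality in (4), and so $x^*$ is optimal.

For the inequality, take $T=T(\hat\mu(x))$ and read $0/0$ as $0$. Then
$$h(x)=\lambda^2\sum_i(T_i-1)=\sum_g\|x_g\|^2/\hat\mu_g.$$
Cauchy–Schwarz applied to $b_i=(b-Mx)_i+\sum_gx_{g,i}$ gives
$$b_i^2/T_i\le(b-Mx)_i^2+\sum_gx_{g,i}^2/\hat\mu_g.$$
Summing over $i$ yields $J(\hat\mu(x))-\lambda^2N\le2f(x)$, with equality at $x^*$. ∎

## Appendix C. Proofs of Lemmas 3.2–3.5

**Proof of Lemma 3.2.** In the antenna of $v$, an inner node has $T_i=T_v+\mu_i$. An outer node has $T_i=T'+\mu_i$, where $T'=T_v+\mu[\text{inner}]$.

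Minimize first over the outer multipliers. This leaves a function of $T'\ge1$ with derivative
$$\sum_{\rm outer}(\lambda^2-b_i^2/T'^2)_+\ \ge\ \sum_{\rm outer}(\lambda^2-b_i^2)_+\ \ge\ cQ.$$
The term of an inner node has derivative at least $-W^2$. So all inner multipliers are zero at the minimum. What remains, including the term of $v$ itself, is a convex function $\Phi_v(T_v)$ with
$$
\Phi_v'(T)=\sum_{i\in{\rm inner}\cup\{v\}}(\lambda^2-b_i^2/T^2)+\sum_{\rm outer}(\lambda^2-b_i^2/T^2)_+ .
$$

By regularity and the choice of $Q_v$, we have $\Phi_v'(T_v^\circ)=\kappa Qd_v+O(W\sqrt Q)$. Since $\sum_{\rm inner}b_i^2\in[Q/2,2Q]$, the first sum has slope in $[Q/8,5Q]$ on $[1,2]$. Each outer term has slope in $[0,2]$. Now set $\varphi_v(e_v)=\Phi_v(T_v^\circ+\kappa e_v)/(\kappa^2Q)$ and use $\kappa Q=W^{23}$. ∎

**Proof of Lemma 3.3.** We solve a modified problem and then check that its solution solves the true one. Let $e$ minimize $\varphi$ subject to $\|e\|_\infty\le1$ and $\sigma_j^\pm\ge0$ for all $j$.

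*Size of $e$.* Averaging the two constraints (6) gives $t_j\ge-5$, so $\langle d,e\rangle\ge-2W^{-25}$. The point $0$ is feasible, so $\langle\nabla\varphi(e),e\rangle\le0$. By Lemma 3.2 and $|S|\le W^4$,
$$
\tfrac18\|e\|^2\le-\langle\nabla\varphi(0),e\rangle\le O(W^{-5})\|e\|+2W^{-25}.
$$
Thus $\|e\|=O(W^{-5})$ and $\|e\|_1=O(W^{-3})$. The box constraint is inactive and the other constraints are affine. So there are complementary multipliers $\pi_j^\pm\ge0$ satisfying the equation in (8).

*Size of the multipliers.* Put $\pi_{m+1}^\pm=0$. For $j\ge1$, coordinate $o_j$ of that equation reads
$$
G_j\big(\pi_j+s(\pi_{j+1}^+-\pi_{j+1}^-)\big)=\varphi_{o_j}'(e_{o_j})=1+O(W^{-5}).
$$
If $G_{j+1}\pi_{j+1}\le2$, then $G_{j+1}=4G_j$ gives
$$|G_j\pi_j-1|\le s/2+O(W^{-5})\le1-1/(4m).$$
Downward induction on $j$ proves the bounds in (8).

*The omitted constraints.* As $\pi_j>0$, we have $\min_\pm\sigma_j^\pm=0$. So (7) gives $t_j=s|t_{j-1}|-1+O(W^{-5})$. Since $s(1+\frac1{4m})-1\le1-\frac1{2m}$, induction gives $|t_j|\le1+\frac1{4m}$.

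Reading (5) backwards shows that $|\omega[U]|\le|t_j|+\|e\|_1\le2$ at every stage $U$ in the construction of $U_j$. Reading it forwards gives $|\omega[B_j^+]|\le2m$. Every node other than a test node is either a sink or caps one of these sets. Hence $|\omega_v|\le2m+1<\mu_v^\circ$ at all such nodes.

Thus $\mu\ge0$, and (8) certifies that $e$ solves the true problem. It is the only solution because $\varphi$ is convex, and strongly convex near $e$. ∎

**Proof of Lemma 3.4.** Put $\epsilon=4^{-j}/N$, and let $\hat e$ be the coordinates of $\hat\mu(x)$ on the skeleton. The function $J$ separates over the copies and the isolated nodes, and $\kappa^2Q\ge1$. So (4) and Lemma 3.2 give $\varphi(\hat e)-\varphi(e)\le\epsilon$. By (8), complementarity and Lemma 3.2,
$$
\epsilon\ge\sum_{i,\pm}\pi_i^\pm\sigma_i^\pm(\hat e)+\frac1{16}\sum_v\min\{|\hat e_v-e_v|,\tfrac12\}^2 .
$$
All terms are nonnegative. Therefore $\|\hat e-e\|_\infty\le4\sqrt\epsilon$ and $0\le\min_\pm\sigma_i^\pm(\hat e)\le4mG_i\epsilon$.

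Subtracting (7) at $e$ from (7) at $\hat e$ gives
$$|\hat t_i-t_i|\le2|\hat t_{i-1}-t_{i-1}|+16\sqrt\epsilon+4mG_i\epsilon,$$
and $|\hat t_0-t_0|\le4\sqrt\epsilon$. Hence $|\hat t_j-t_j|\le20\cdot2^j\sqrt\epsilon+8mG_j\epsilon=O(W^{-30})$. ∎

**Proof of Lemma 3.5.** The input remains regular for all $\theta\in[1,2]$, and only $\varphi_{o_0}$ depends on $\theta$.

*Step 1: a Lipschitz bound.* Replacing $\theta$ by $\theta'$ changes $\varphi_{o_0}'$ by at most $4W^{-23}|\theta-\theta'|$. By strong convexity, the optimal $e$ moves by at most $32W^{-23}|\theta-\theta'|$. Iterating (7) shows that $t_j(\theta)$ is $C2^jW^{-23}$-Lipschitz.

*Step 2: the starting value moves.* By (8), $\varphi_{o_0}'(t_0)=s(\pi_1^+-\pi_1^-)=O(W^{-25})$ for every $\theta$. Raising $\theta$ from $1$ to $2$ lowers $\varphi_{o_0}'$ by at least $\frac34W^{-23}$ throughout $[-1,1]$. Its slope is at most $C$, so $|t_0(2)-t_0(1)|\ge cW^{-23}$.

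*Step 3: the folds hardly move.* For $v\in K_i$, the coordinate $e_v$ occurs only in $\zeta_i^\pm$. So (8) gives $|\varphi_v'(e_v)|\le2/G_i$ for every $\theta$, and $e_v$ varies by $O(1/G_i)$. By (7),
$$
t_i(\theta)=F_i(t_{i-1}(\theta))+O(1/G_i),\qquad F_i(t)=-1+\max_\pm\big(\mp st-\zeta_i^\pm|_{\theta=1}\big).
$$
The function $F_i$ does not depend on $\theta$. It has one kink and slopes $\pm s$.

*Step 4: many oscillations.* We define partitions $\Pi_i$ of $[1,2]$ into at most $2^i$ intervals, starting from $\Pi_0=\{[1,2]\}$. Consider an interval of $\Pi_{i-1}$. If the kink of $F_i$ lies strictly between the values of $t_{i-1}$ at its endpoints, split it at a point where $t_{i-1}$ equals the kink. Otherwise keep it whole.

Let $\Sigma_i$ be the sum of the absolute increments of $t_i$ over $\Pi_i$. Step 3 gives $\Sigma_i\ge s\Sigma_{i-1}-O(2^i/G_i)$. Using Step 2 and $(s/2)^j\ge(1-\frac1{2m})^m\ge\frac12$, we obtain
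$$
\Sigma_j\ge s^j\big(\Sigma_0-O(W^{-25})\big)\ge a2^j
$$
for a suitable $c_0$. Each increment is at most $4$. So at least $a2^j/8$ intervals have an increment of at least $a/2$.

*Step 5: comparison with $\chi$.* The grid has at most $2^jW^{-24}\le a2^j/16$ points in $(1,2)$. So $\chi$ is constant in the interior of at least $a2^j/16$ of the intervals from Step 4. On each of them, $t_j$ differs from that constant by at least $a/4$ at one endpoint. By Step 1, it differs by more than $a/8$ on a subinterval of length $c2^{-j}$. These subintervals are disjoint, and their total length is at least $ca$. ∎

## Appendix D. Proof of Theorem 4.1

Let $j$ be the least integer with $4^j\ge L^2W^{200}$. Since $L^2\le W^{D-240}$ and $4^m\ge W^{D-31}$, we have $j\le m$. Put $\delta=W^{24}2^{-j}\le1$. Let $\bar b$ be $b$ with its $R$ driver coordinates $\theta_1,\dots,\theta_R$ rounded down to $\delta\mathbb Z$. We exclude three events.

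1. *The input $b$ is not regular.* This has probability at most $e^{-cW^2}$.

2. *$\|\mathcal A(b)-\mathcal A(\bar b)\|>W^{-33}$.* The mean square of the left side is at most $L^2R\delta^2\le W^{-127}$. So this event has probability at most $W^{-61}$, and it is impossible if $\mathcal A$ is deterministic.

3. *The input $b$ is regular, and $|\hat t_j(\mathcal A(\bar b))-t_j|\le a/8$ in all $R$ copies.* Condition on the seed and on all coordinates other than the drivers. We may assume that these coordinates meet the regularity conditions. In copy $r$, the optimal value $t_j^{(r)}$ then depends only on $\theta_r$. For a grid cell $I$, let
$$p_r(I)=\sup_{\chi\in\mathbb R}\ \mathbb P\big(\theta_r\in I,\ |\theta_r|\le W,\ |t_j^{(r)}(\theta_r)-\chi|\le a/8\big).$$
The Gaussian density is bounded below on $[1,2]$, so Lemma 3.5 gives $\sum_Ip_r(I)\le1-ca$. The drivers are independent, and $\mathcal A(\bar b)$ is constant on each product of cells. The probability of the event is therefore at most
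$$\sum_{I_1,\dots,I_R}\prod_rp_r(I_r)\le(1-ca)^R\le e^{-cW^2}.$$

Suppose that none of these events occurs and that $\operatorname{gap}(\mathcal A(b))\le4^{-j}/(2N)$. The function $\hat t_j$ has Lipschitz constant at most $\sqrt{|S|}/(\lambda\kappa)=O(W^9)$. By Lemma 3.4, in every copy,
$$|\hat t_j(\mathcal A(\bar b))-t_j|=O(W^{-24})+O(W^{-30})\le a/8.$$
This is the third event, a contradiction. Hence, outside the three events,
$$\operatorname{gap}(\mathcal A(b))>\frac{4^{-j}}{2N}\ge\frac1{8L^2W^{260}}\ge\frac1{N^5L^2}.\qquad∎$$

## Appendix E. Proofs of Theorem 4.2 and Corollary 4.1

We first record bounds that hold on any DAG, for fixed $\rho,\alpha$, whenever $\|b\|^2\le2N$. This condition fails with probability at most $e^{-cN}$.

Apply Lemma 2.1 to the ADMM and to the stationary run $(x^*,\beta^*,-u)$ with the same input. Since $h(x^*)\le\|b\|^2/2$, both $\|x^*\|$ and $\|\mu^*\|_1$ are $O(N)$. So $V_0=\rho\|x^*\|^2+\|u\|_P^2/\alpha=O(N^2)$.

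Because $h$ is a norm, $\langle\nu^k,x^k\rangle=h(x^k)$ and $\langle\nu^k,x^*\rangle\le h(x^*)$. It follows that $\langle\tilde\nu^k,\tilde x^k\rangle\ge\psi(x^k)$. Thus (3) gives
$$
V_k-V_{k+1}\ge2\psi(x^{k+1})+2\|\tilde z^{k+1}\|^2+\rho\|M\tilde x^{k+1}-\tilde z^k\|_{P^{-1}}^2. \tag{9}
$$
Together with the first claim of Lemma 2.1, this yields for all $k$
$$
\|x^k\|=O(N),\qquad\|\tilde y^k\|=O(N),\qquad\psi(x^k)=O(N^2). \tag{10}
$$

**Proof of Theorem 4.2(a) and (c).** By Lemma 2.2, we may apply Theorem 4.1 with $L^2=Nk$ for (a), and with $L^2=Nk^2$ for (c). Each $k$ fails with probability at most $e^{-cW^2}$, and there are at most $K\le W^W$ values of $k$. The total failure probability is $o(1/N)$. The argument for (a) is uniform in $\alpha\in(0,\rho]$.

**Proof of Theorem 4.2(b).** Assume that (a) holds and that $\|b\|^2\le2N$. Let $\eta$ be the maximum in (b). We may assume $\eta\le1$. We show that a small $\eta$ forces a small gap.

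The last two lines of (2) give
$$
\begin{aligned}
Mx^{i+1}-z^{i+1}&=P(P+\rho I)^{-1}(M\tilde x^{i+1}-\tilde y^i),\\
\tilde y^{i+1}&=\tilde y^i+\alpha(P+\rho I)^{-1}(M\tilde x^{i+1}-\tilde y^i).
\end{aligned}
$$
So each coordinate of $\tilde y$ is a moving average of the same coordinate of $M\tilde x$, with rate in $[c/N,1]$. Put $v^i=-y^i-\rho P^{-1}(Mx^i-z^i)$. By (10), for $k-N^2\le i\le k$,
$$\|v^i-u\|_\infty\le C\eta',\qquad\eta'=\eta+e^{-cN}.$$

Let $k-N^2\le i<k$. If $x_g^{i+1}\ne0$, let $n$ be its unit direction. The first line of (2) says $\rho(x_g^i-x_g^{i+1})+v_g^i=\lambda w_gn$. Taking the inner product with $n$ and using (10), we get
$$
\rho\big(\|x_g^i\|-\|x_g^{i+1}\|\big)\ge c\,\psi_g(x_g^{i+1})/N-Cw_g\eta'.
$$
This also holds when $x_g^{i+1}=0$. Multiply by $\lambda w_g/\rho$ and sum over $g$. Since $h(x)=\psi(x)+\langle u,Mx\rangle$, we obtain
$$(1+c/N)\,\psi(x^{i+1})\le\psi(x^i)+CN^2\eta'.$$

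Iterating $N^2$ times and using (4) and (10) gives $\operatorname{gap}(x^k)\le CN^3\eta+e^{-cN}$. The lower bound $1/(N^6k)$ from (a) is much larger than $e^{-cN}$. Hence $\eta\ge c/(N^9k)\ge1/(N^{10}k)$. ∎

**Proof of Corollary 4.1.** The augmented Lagrangian of [19] is
$$\mathcal L(x,x';Y)=h(x)+\tfrac12\|Mx'-b\|^2+\langle Y,x-x'\rangle+\tfrac\rho2\|x-x'\|^2.$$
Let $q(Y)$ be its minimum over $x,x'$, and put $f^*=f(x^*)$. Let $Y=M^\top y^k$, and let $x=x^{k+1}$ and $x'$ be the two blocks at iteration $k+1$. Then $\Delta_p^k=\mathcal L(x,x';Y)-q(Y)$ and $\Delta_d^k=f^*-q(Y)$.

With $Y^*=-M^\top u$, the following identity holds for any two blocks:
$$
\Lambda:=\mathcal L(x,x';Y^*)-f^*=\psi(x)+\tfrac12\|Mx'-\beta^*\|^2+\tfrac\rho2\|x-x'\|^2.
$$
By (4) and $\|M\|^2\le N$, it implies $\operatorname{gap}(x)\le(1+N/\rho)\Lambda$.

Evaluating $\mathcal L(\cdot,\cdot;Y)$ at $x^*$ and $x^*+(Y-Y^*)/(N+\rho)$ gives $\|Y-Y^*\|^2\le2(N+\rho)\Delta_d^k$. Moreover,
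$$\Lambda\le\Delta_p^k+\|Y-Y^*\|\|x-x'\|\le\Delta_p^k+\|Y-Y^*\|^2/\rho+\Lambda/2.$$
Combining these bounds gives $\operatorname{gap}(x^{k+1})\le4(1+N/\rho)^2\Delta^k$.

At the start, $q(0)\ge0$ and the first sweep does not increase $\mathcal L$. So $\Delta^0\le\|b\|^2\le2N$. Theorem 4.2(a) at $k=K$ now gives $(1+\gamma)^{K-1}\le CN^9K$. Since $K\ge N$ and $\log K=o(N)$, it follows that $\gamma=o(N/K)$, and so $\gamma\le N^{6-D/60}$. ∎

## Appendix F. Proof of Theorem 4.3

Assume $\|b\|^2\le2N$ and $\min_i|b_i|\ge N^{-2}$. This fails with probability at most $e^{-cN}+\sqrt{2/\pi}/N\le1/N$. We keep the notation of (9).

*Summability.* For $k\ge1$, (4) and (9) give
$$
\operatorname{gap}(x^{k+1})\le\psi(x^{k+1})+N\|M\tilde x^{k+1}-\tilde z^k\|_{P^{-1}}^2+\|\tilde z^k\|^2\le CN(V_{k-1}-V_{k+1}). \tag{11}
$$
The sum over $k$ is $O(NV_0)=O(N^3)$.

*Quadratic growth.* Let $x$ be an iterate and $\hat\mu=\hat\mu(x)$. By (10), $\|\hat\mu\|_1=O(N^{3/2})$. Expanding the square and using $\|u_g\|\le\lambda w_g$ gives $\|x_g-\hat\mu_gu_g\|^2\le2\hat\mu_g\psi_g(x_g)$. By Cauchy–Schwarz and (4),
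$$
\Xi:=\|Mx-\beta^*\|+\sum_g\|x_g-\hat\mu_gu_g\|\le\sqrt{2(1+\|\hat\mu\|_1)\operatorname{gap}(x)}.
$$
We also have the identity
$$\operatorname{diag}(u)Z(\hat\mu-\mu^*)=Mx-\beta^*-\sum_g(x_g-\hat\mu_gu_g).$$
Every entry of $u$ has absolute value at least $N^{-2}/(1+\|\mu^*\|_1)\ge cN^{-3}$. Since $(Z-I)^{D+1}=0$ and $\|Z-I\|\le N$, we have $\|Z^{-1}\|\le2N^D$. Hence $\|\hat\mu-\mu^*\|\le CN^{D+3}\,\Xi$, and
$$
\|x-x^*\|^2\le\big(\Xi+\|u\|\|\hat\mu-\mu^*\|\big)^2\le CN^{2D+17/2}\operatorname{gap}(x). \tag{12}
$$

*Contraction.* By (2),
$$\tilde y^{k+1}=\tilde z^{k+1}-(\rho-\alpha)P^{-1}(M\tilde x^{k+1}-\tilde z^{k+1}).$$
So $V_{k+1}\le CN(\|\tilde x^{k+1}\|^2+\|\tilde z^{k+1}\|^2)$. With (9), (11) and (12), this gives
$$V_{k+1}\le CN^{2D+21/2}(V_{k-1}-V_{k+1}).$$
Thus $V_k$ shrinks by a factor $1+cN^{-2D-21/2}$ every two iterations. Finally, (11) gives $\operatorname{gap}(x^k)\le CNV_{k-2}$, which proves the second bound for large $N$. ∎
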